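\documentclass[a4paper,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\tO}{\tilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Tomography of an entire time evolution at the cost of one state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how many copies are needed to learn the entire time evolution of a quantum state. Suppose an unknown state in dimension $d$ evolves under an unknown Hamiltonian of norm at most $W$, inside an unknown subspace of dimension $r\le d$. We show that $\tO(rd/\epsilon^2)$ copies suffice to reconstruct it to trace-norm error $\epsilon$ at all times in $[0,T]$ simultaneously, with only polylogarithmic dependence on $WT$. This is the cost of learning one static state of rank $r$, and it is optimal even for pure initial states. Nothing is assumed about the energies, their spacings or their degeneracies. The proof rests on a symmetry of closed systems that turns average-case guarantees in time into worst-case ones. We also give a polynomial-time algorithm that uses ordinary tomography as a black box. For a state that populates $q$ energy levels it needs $\tO(q)$ points in time, although the evolution contains of order $q^2$ frequencies. For highly mixed states of $n$ qubits, polynomially many points in time determine an exponentially long evolution. The algorithm extends to unital Markovian noise with a mean-square guarantee.
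\end{abstract}

\maketitle

Quantum state tomography turns copies of an unknown state into a classical description. Its cost is well understood: a state of rank $r$ in dimension $d$ requires $\Theta(rd/\epsilon^2)$ copies for error $\epsilon$ in trace norm~\cite{OW,HHJWY,SSW}. Many experiments, however, are about a state in motion. A system is prepared, left to evolve for a chosen time and then measured. The object of interest is the \emph{trajectory}
\begin{align}\label{eq:traj}
\rho(t)=e^{-iHt}\rho\, e^{iHt},\qquad 0\le t\le T,
\end{align}
where neither $\rho$ nor $H$ is known.

Schreiber, Eisert and Meyer~\cite{SEM} introduced the tomography of parametrized quantum states with this as their leading example. They expand the state in a known function basis. If $s$ basis functions suffice, they run a tomographic procedure at $\tO(s)$ parameter values and obtain an estimate that is accurate in mean square. For a Hamiltonian with integer spectrum, $s$ counts energy differences and can be of order $d^2$. Full tomography then takes $\tO(d^4/\epsilon^2)$ copies, once the relevant differences have been identified. For a general spectrum they use Chebyshev polynomials, at a cost linear in $T$. They leave open how to find good bases, how to identify the support in the norm of interest, and how to obtain a guarantee at \emph{every} parameter value.

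In this work we settle the problem for full tomography of closed systems, without choosing a basis or identifying any frequency. Our main result, Theorem~\ref{thm:main}, is that
\begin{align}
N=\tO(rd/\epsilon^2)
\end{align}
copies suffice for trace-norm error $\epsilon$ at all times. Here $r$ is the dimension of the subspace that the trajectory explores. Thus an arbitrary trajectory costs $\tO(d^2/\epsilon^2)$ copies, like an arbitrary single state. Theorem~\ref{thm:lower} gives a matching lower bound.

The step from most times to all times comes from a simple fact. Shifting the origin of time in Eq.~\eqref{eq:traj} is the same as changing the basis of the Hilbert space. After a Haar-random change of basis, a learner cannot tell whether its clock was shifted. Any fixed time can therefore be disguised as a random one.

The optimal protocol uses a collective measurement that we do not know how to implement efficiently. Our second result, Theorem~\ref{thm:efficient}, is an algorithm that only performs tomography at fixed times and solves semidefinite programs. It attains $\tO(rd/\epsilon^2)$ for pure states with single-copy measurements, and $\tO(rd/\epsilon^4)$ for all mixed states. The number of points in time that it needs can be far below the sparsity $s$. The saving is quadratic for a generic spectrum, and exponential if the state is also highly mixed.

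Several earlier lines of work are related. Tomography of unitaries and Hamiltonians~\cite{HKOT,LongTimes} assumes that the evolution can be applied to inputs of the learner's choice. Here there is one unknown input, and $H$ need not be identifiable. Algorithms for scalar signals with off-grid frequencies~\cite{CKPS,SSWZ} can be applied to each matrix entry. They also depend polylogarithmically on $T$, but use at least of order $s^4$ points. Emulating a unitary from pairs of input and output states was studied in Ref.~\cite{ML}. Ref.~\cite{Gibbs} observed, for exact data and a known Hamiltonian, that the number of populated levels controls the training set needed to fast-forward a fixed pure state. Fitting a propagator to pairs of snapshots is also the basis of dynamic mode decomposition~\cite{Schmid}. Among our tools, the reduction is a form of random self-reducibility~\cite{FF} based on covariant estimation~\cite{Holevo}. Lemma~\ref{lem:finite} is a quantum counterpart of a bound of Yang and Barron~\cite{YB}. It borrows the use of a recovery map as a measurement, followed by iterative refinement, from recent work on shadow tomography~\cite{JHL}; see also Ref.~\cite{GPSTW}.

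Section~\ref{sec:setting} defines the task and Section~\ref{sec:reduction} gives the reduction. Sections~\ref{sec:optimal} and~\ref{sec:snapshots} contain the two protocols, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:applications} treats spin ensembles, free fermions and noise. We close with open problems.

\section{Time-evolved quantum states}\label{sec:setting}

We write $\norm{\cdot}_p$ for the Schatten norms, and logarithms are natural. The Hamiltonian acts on $\mathbb C^d$, $d\ge2$, and satisfies $\norm{H}_\infty\le W$. We say that the trajectory has \emph{span} at most $r$ if the supports of all $\rho(t)$ lie in an $H$-invariant subspace of dimension $r$. It has at most $q$ \emph{levels} if $\rho$ is supported on $q$ eigenspaces of $H$. The smallest such numbers satisfy $q\le r\le d$, with $q=r$ for pure states. The learner knows $W$ and upper bounds $q,r$, and may always take $q=r=d$.

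\begin{definition}[Uniform tomography]
A protocol requests copies of $\rho(t)$ at times $t\in[0,T]$ of its choice, measures them, and outputs a classical description of a matrix-valued function $\hat\rho(\cdot)$. It achieves $(\epsilon,\delta)$ uniform tomography if, for every admissible $H$ and $\rho$,
\begin{align}
\mathbb P\Big[\sup_{0\le t\le T}\norm{\hat\rho(t)-\rho(t)}_1\le\epsilon\Big]\ge1-\delta .
\end{align}
\end{definition}

This bounds the induced $L^\infty$ norm of Ref.~\cite{SEM} for all observables of norm at most one, and hence every induced $L^p$ norm. Throughout, $0<\epsilon,\delta<1$, and $\tO$ hides a fixed power of
\begin{align}
L=\log\frac{e\,d\,(1+WT)}{\epsilon\delta}.
\end{align}

It is enough to work in discrete time. Put $D=8+\lceil16WT/\epsilon\rceil$, $\Delta=T/D$ and $U=e^{-iH\Delta}$. For integers $t$, write $\rho_t=U^t\rho U^{-t}$. Every time in $[0,T]$ is within $4\Delta$ of a grid time $t\Delta$ with $4\le t\le D-4$. Rounding to that time changes the state by at most $8W\Delta\le\epsilon/2$ in trace norm. It thus suffices to estimate $\rho_4,\dots,\rho_{D-4}$ to error $\epsilon/2$.

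We will reduce this task to the following weaker one.

\begin{definition}[Mean-error protocol]
Let $\mathcal C$ be a class of pairs $(U,\rho)$, let $\norm{\cdot}$ be a semi-norm, and let $h\ge2$ be a power of two. A protocol with horizon $h$ has mean error $\eta$ on $\mathcal C$ if it requests only times $-h\le t\le2h$ and, for every pair in $\mathcal C$, returns estimates with
\begin{align}
\E\,\frac1h\sum_{t=0}^{h-1}\norm{\hat\rho_t-\rho_t}^2\le\eta^2 .
\end{align}
\end{definition}

The origin of time will be shifted before such a protocol is run, so no negative time is ever needed in the experiment.

\section{From average-case to worst-case guarantees}\label{sec:reduction}

Let $G$ be a compact group of unitaries, and let the semi-norm be invariant under conjugation by $G$. Suppose that $U\in G$ for every pair in $\mathcal C$, and that $\mathcal C$ is closed under $(U,\rho)\mapsto(VUV^\dagger,V\rho V^\dagger)$ for $V\in G$. Until Section~\ref{sec:applications}, we use the full unitary group and the trace norm. Bounds on the span, the number of levels or the eigenvalues of $\rho$ then define admissible classes.

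\subsection*{Algorithm}

We are given protocols of mean error $\eta$ for all horizons $h\le D$.

\medskip\noindent\textbf{Algorithm 1} (Uniform tomography from a mean-error protocol)
\begin{enumerate}
\item Start at $c=4$. While $c\le D-4$, let $h$ be the largest power of two with $2h\le\min\{c,D-c\}$, form the block $\{c,\dots,c+h/2-1\}$, and increase $c$ by $h/2$.
\item For each block, do the following $k=\lceil4\log(D/\delta)\rceil$ times independently. Draw $V$ from the Haar measure of $G$ and $u$ uniformly from $\{0,\dots,h/2-1\}$. Run the protocol with horizon $h$, answering a request for time $j$ with a copy of $V\rho_{c-u+j}V^\dagger$. If it returns $(\hat\sigma_j)_j$, the candidate for a time $t$ in the block is $V^\dagger\hat\sigma_{t-c+u}V$.
\item To evaluate $\hat\rho_t$, choose one of its $k$ candidates that is within distance $8\eta$ of more than half of them. If there is none, choose any.
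\end{enumerate}

The inner protocol is told neither $V$ nor $u$. The last step is the usual median trick in a metric space.

\subsection*{Error analysis}

\begin{theorem}[Reduction]\label{thm:reduction}
Algorithm 1 makes $O(\log D\,\log(D/\delta))$ calls and requests only times in $\{0,\dots,D\}$. With probability at least $1-\delta$, it achieves $\norm{\hat\rho_t-\rho_t}\le12\eta$ for all $4\le t\le D-4$.
\end{theorem}

\begin{proof}
The block starting at $c$ has length more than $\min\{c,D-c\}/8$. So $c$ grows geometrically up to $D/2$, after which $D-c$ shrinks geometrically. There are $O(\log D)$ blocks. The times requested for a block lie in $[c-2h,c+2h]\subseteq[0,D]$.

Consider one call. The protocol receives the trajectory $\sigma_j=V\rho_{c-u+j}V^\dagger$. With $V'=VU^{c-u}$, this is
\begin{align}\label{eq:symmetry}
\sigma_j=V'\rho_jV'^\dagger ,
\end{align}
the trajectory of the pair $(V'UV'^\dagger,V'\rho V'^\dagger)\in\mathcal C$. For every value of $u$, the unitary $V'$ is Haar distributed. Hence $V'$ is independent of $u$, and so are the errors $e_j=\norm{\hat\sigma_j-\sigma_j}$. For a fixed $t$ in the block, the candidate has error $e_{t-c+u}$, and
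\begin{align}
\E\,e_{t-c+u}^2\le\frac2h\sum_{j=0}^{h-1}\E\,e_j^2\le2\eta^2 .
\end{align}
By Markov's inequality, this error exceeds $4\eta$ with probability at most $1/8$. By Hoeffding's inequality, more than half of the candidates are within $4\eta$ of $\rho_t$, except with probability $e^{-k/4}\le\delta/D$. In that case each of these good candidates qualifies in step 3, and every qualifying candidate is within $8\eta$ of a good one. A union bound over $t$ finishes the proof.
\end{proof}

The randomness is essential. Two trajectories can agree at almost all times and differ completely at one, as for two clocks that differ in a single tick. Eq.~\eqref{eq:symmetry} ensures that the times at which a call fails are spread out, so that independent calls rarely fail together.

\section{Tomography with the optimal number of copies}\label{sec:optimal}

A trajectory of span $r$ has $O(rd)$ real parameters. To turn this count into a mean-error protocol, we need a way of learning a state from a finite family. We use the theorem of Fawzi and Renner~\cite{FR}: for every state $\Omega_{QEC}$ there is a channel $\mathcal R$ from $E$ to $EC$ with
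\begin{align}\label{eq:FR}
F\big(\Omega_{QEC},\mathcal R(\Omega_{QE})\big)\ge e^{-I(Q:C|E)/2},
\end{align}
where $F(\alpha,\beta)=\norm{\sqrt\alpha\sqrt\beta}_1$. We denote the relative entropy by $S(\cdot\Vert\cdot)$.

\begin{lemma}[Learning in a finite family]\label{lem:finite}
Let $\{\omega_\theta\}_{\theta\in\Theta}$ be a finite family of states whose eigenvalues are at least $e^{-\Lambda}$, where $\Lambda\ge2$. For $0<\eta\le1$ there is a measurement on
\begin{align}
O\big(\eta^{-2}\Lambda\log|\Theta|\,\log(\Lambda/\eta)\big)
\end{align}
copies, with outcome $\hat\theta\in\Theta$, such that $\E\,S(\omega_\theta\Vert\omega_{\hat\theta})\le\eta^2$ for every true $\theta$.
\end{lemma}

\begin{proof}
The expected loss is linear in the measurement. By the minimax theorem, it suffices to achieve the bound on average over an arbitrary known prior $\pi$. Put $\bar\omega=\E_\pi\omega_\theta$ and $\chi(\pi)=\E_\pi S(\omega_\theta\Vert\bar\omega)\le\Lambda$.

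We first describe one round, which uses at most $k$ copies. Let $C$ be a classical register holding $\theta$, and let $Q_1,\dots,Q_k$ hold copies of $\omega_\theta$. By the chain rule,
\begin{align}
\sum_{j=0}^{k-1}I(Q_{j+1}:C|Q_1\dots Q_j)\le\log|\Theta| .
\end{align}
Choose $j$ for which the summand is at most $\iota=\log|\Theta|/k$. Apply Eq.~\eqref{eq:FR} with $E=Q_1\dots Q_j$ and $Q=Q_{j+1}$. The round applies $\mathcal R$ to $j$ copies and reads the newly created register $C$, obtaining $\theta'$. By monotonicity of the fidelity, the states
\begin{align}
\alpha=\E\,\proj{\theta}\otimes\omega_\theta,\qquad
\beta=\E\,\proj{\theta'}\otimes\omega_\theta
\end{align}
satisfy $F(\alpha,\beta)\ge1-\iota/2$. They therefore have purifications $a,b$ with $\norm{a-b}^2\le\iota$.

Consider the observable $A=\sum_\theta\proj\theta\otimes(\log\omega_\theta-\log\bar\omega)$, for which $\norm{A}_\infty\le\Lambda$. The terms containing $\log\bar\omega$ cancel in $\Tr[(\alpha-\beta)A]$, so
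\begin{align}\label{eq:round}
\E\,S(\omega_\theta\Vert\omega_{\theta'})=\Tr[(\alpha-\beta)A]
\le2\norm{Aa}\,\norm{a-b}+\Lambda\norm{a-b}^2
\le2\sqrt{\iota\Tr[\alpha A^2]}+\Lambda\iota .
\end{align}

To bound $\Tr[\alpha A^2]$ we use the distributions of Ref.~\cite{NS}. Let $\omega_\theta$ and $\bar\omega$ have eigenvalues $\lambda_i,\mu_l$ and eigenvectors $x_i,y_l$. Put $p_{il}=\lambda_i|\langle x_i|y_l\rangle|^2$ and $z_{il}=\log(\lambda_i/\mu_l)\le\Lambda$. Then
\begin{align}
\Tr[\omega_\theta(\log\omega_\theta-\log\bar\omega)^2]=\sum_{i,l}p_{il}z_{il}^2,\qquad
S(\omega_\theta\Vert\bar\omega)=\sum_{i,l}p_{il}(e^{-z_{il}}-1+z_{il}).
\end{align}
For real $z$ we have $z^2\le(2+\max\{z,0\})(e^{-z}-1+z)$. For $z\le0$ this follows from the Taylor series, and for $z\ge0$ it is equivalent to $e^{-z}\ge(2-z)/(2+z)$. Thus $\Tr[\alpha A^2]\le2\Lambda\chi(\pi)$, and Eq.~\eqref{eq:round} gives
\begin{align}
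\E\,S(\omega_\theta\Vert\omega_{\theta'})\le\tfrac12\chi(\pi)+5\Lambda\iota .
\end{align}

Let $\pi'$ be the posterior given $\theta'$. The mean of an ensemble minimizes $\sigma\mapsto\E\,S(\omega_\theta\Vert\sigma)$, so $\E\chi(\pi')$ is at most the left-hand side. Repeat the round with the posterior and fresh copies. After $g$ rounds, the last outcome has expected loss at most $2^{-g}\Lambda+10\Lambda\iota$. Take $g=\lceil\log_2(2\Lambda/\eta^2)\rceil$ and $k=\lceil20\Lambda\log|\Theta|/\eta^2\rceil$.
\end{proof}

\begin{theorem}[Optimal sample complexity]\label{thm:main}
For trajectories of span at most $r$, $(\epsilon,\delta)$ uniform tomography is possible with $O(rdL^5/\epsilon^2)$ copies. The times are chosen non-adaptively.
\end{theorem}

\begin{proof}
Fix a horizon $h$ and $0<\eta\le1$. Every admissible trajectory has the form $\rho_t=YZ^t\sigma Z^{-t}Y^\dagger$, with a $d\times r$ isometry $Y$, a diagonal unitary $Z$ and a state $\sigma$ on $\mathbb C^r$. Take nets of radius $\zeta/5$ for $Y$ in operator norm and for $\sigma$ in trace norm, and of radius $\zeta/(5h)$ for each phase of $Z$. This gives a family of trajectories $(\rho_{\theta,t})$, $\theta\in\Theta$, that approximates every admissible one within $\zeta$ for all $0\le t<h$. By the volume bound,
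\begin{align}
\log|\Theta|=O\big(rd\log(2/\zeta)+r\log h\big).
\end{align}

Draw $t$ uniformly, record it, request a copy of $\rho_t$, and replace that copy by the maximally mixed state with probability $1/2$. This prepares
\begin{align}
\omega=\frac1h\sum_{t=0}^{h-1}\proj t\otimes\frac{\rho_t+\Id/d}{2}.
\end{align}
Define $\omega_\theta$ likewise, and apply the measurement of Lemma~\ref{lem:finite} with $\Lambda=\log(2dh)$. Let $N$ be its number of copies. Choose $\zeta=(\eta/(2dh))^{c_0}$, with an absolute constant $c_0$ large enough that $N\zeta\le\eta^2$. This is possible because $N$ is only logarithmic in $1/\zeta$.

Pinsker's inequality, applied at each time, gives
\begin{align}\label{eq:pinsker}
\frac1h\sum_{t=0}^{h-1}\norm{\rho_{\theta,t}-\rho_{\hat\theta,t}}_1^2\le8\,S(\omega_\theta\Vert\omega_{\hat\theta}).
\end{align}
Let $\theta$ approximate the true trajectory. Then $\norm{\omega^{\otimes N}-\omega_\theta^{\otimes N}}_1\le N\zeta$. The left-hand side of Eq.~\eqref{eq:pinsker} is at most $4$, so its expectation on the true input is at most $12\eta^2$. The output $\rho_{\hat\theta,t}$ thus has mean error at most $\sqrt{12}\,\eta+\zeta\le5\eta$.

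For $\eta=\epsilon/120$ we have $N=O(rdL^3/\epsilon^2)$. Theorem~\ref{thm:reduction} gives error $\epsilon/2$ on the grid with $O(L^2)$ calls.
\end{proof}

\section{Tomography from few snapshots}\label{sec:snapshots}

We now construct an efficient mean-error protocol. It learns maps that advance the state by $1,2,4,\dots$ steps, and composes them.

It is convenient to consider a general sequence of Hermitian $d\times d$ matrices $X_t$, $-h\le t\le2h$. We assume that
\begin{align}\label{eq:assumptions}
\norm{X_t}_2\le1,\qquad\norm{X_t}_\infty\le a,\qquad X_t=PX_tP
\end{align}
for an unknown projector $P$ of rank $r$. The sequence is \emph{closed with $q$ levels} if $X_t=U^tX_0U^{-t}$ and $X_0$ is supported on $q$ eigenspaces of the unitary $U$. The main example is $X_t=\sqrt{\rho_t}$. A \emph{snapshot} of accuracy $\eta\le1/2$ at time $t$ is a Hermitian estimate with $\E\norm{\hat X_t-X_t}_2^2\le\eta^2$. It may be biased.

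We search over unital channels, which form a convex set and contract the norm $\norm\cdot_2$. For such a channel $\Phi$ with Kraus operators $K_\alpha$, and Hermitian $X,Y$, define
\begin{align}\label{eq:defE}
\calE_\Phi(X,Y)^2=\sum_\alpha\norm{K_\alpha X-YK_\alpha}_2^2
=\norm X_2^2+\norm Y_2^2-2\Tr[Y\Phi(X)].
\end{align}
The first expression shows that $\calE_\Phi$ is a semi-norm in the pair $(X,Y)$. The second shows that its square is affine in $\Phi$. Since $\norm{\Phi(X)}_2\le\norm X_2$, it also gives
\begin{align}\label{eq:Ebounds}
\norm{\Phi(X)-Y}_2\le\calE_\Phi(X,Y)\le\norm X_2+\norm Y_2 .
\end{align}

\subsection*{Algorithm}

Let $J=\{-h,\dots,h-1\}$, and let $b(t)\in\{1,\dots,h\}$ be the distance from $t\in J$ to $\mathbb Z\setminus J$. Define
\begin{align}
Z=\sum_{t\in J}\frac1{b(t)}\le2+2\log h,\qquad p(t)=\frac1{Zb(t)},\qquad w(t)=\frac{Zb(t)}{2h}.
\end{align}
Sampling from $p$ with weight $w$ reproduces the uniform average over $J$. Put $\kappa=ra^2/\eta^2$ in general, and $\kappa=\min\{q,ra^2/\eta^2\}$ for a closed sequence with $q$ levels. Set
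\begin{align}
m=\lceil8(2Z\kappa+1)\log(d^2/\eta^2)\rceil .
\end{align}
The last parameter is a power of two $B\le h$. For closed sequences we take $B=h$.

\medskip\noindent\textbf{Algorithm 2} (Reconstruction from snapshots)
\begin{enumerate}
\item For each power of two $\tau<B$, draw $t_1,\dots,t_m$ independently from $p$, and take snapshots at the times $t_i$ and $t_i+\tau$. Find a unital channel $\Phi_\tau$ that minimizes, to within $\eta^2$,
\begin{align}
\tilde R_\tau(\Phi)=\frac1m\sum_{i=1}^mw(t_i)\,\calE_\Phi(\hat X_{t_i},\hat X_{t_i+\tau})^2 .
\end{align}
\item Draw $u$ uniformly from $\{0,\dots,B-1\}$. Take a snapshot at every time $-B<t<h$ with $t\equiv u\pmod B$.
\item To estimate $X_t$, write $v=(t-u)\bmod B$ as a sum of distinct powers of two. Apply the corresponding channels $\Phi_\tau$, in increasing order of $\tau$, to the snapshot at time $t-v$. Call the result $X_t^\sharp$.
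\end{enumerate}

Step 1 is a semidefinite program in the Choi matrix of $\Phi$.

\subsection*{Error analysis}

Let $\hat R_\tau$ be defined like $\tilde R_\tau$, with the true matrices in place of the snapshots, and let
\begin{align}
R_\tau(\Phi)=\frac1{2h}\sum_{t\in J}\calE_\Phi(X_t,X_{t+\tau})^2 .
\end{align}
We must show that a channel that fits the sampled times fits the others as well. We use a discrete form of an inequality of Borwein and Erd\'elyi~\cite{BE}.

\begin{lemma}[Pointwise bound]\label{lem:BE}
If $f\colon\mathbb Z\to\mathbb C$ lies in a shift-invariant space of dimension $k$, then for all integers $t$ and $b\ge1$,
\begin{align}
|f(t)|^2\le\frac kb\sum_{|t'-t|<b}|f(t')|^2 .
\end{align}
\end{lemma}

\begin{proof}
Restrict the space to $\{0,\dots,b-1\}$. The orthogonal projector onto the restriction has trace at most $k$, so its diagonal entry at some $t_0$ is at most $k/b$. Hence $|g(t_0)|^2\le(k/b)\sum_{j=0}^{b-1}|g(j)|^2$ for every $g$ in the space. Take $g(j)=f(j+t-t_0)$.
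\end{proof}

\begin{lemma}[Generalization]\label{lem:gen}
Fix $\tau$. With probability at least $1-\eta^2$, every unital channel satisfies $R_\tau(\Phi)\le2\hat R_\tau(\Phi)+2\eta^2$.
\end{lemma}

\begin{proof}
On the Hilbert space of $d\times d$ matrices, define positive operators $M_t$ by
\begin{align}
\langle K,M_tK\rangle=\norm{KX_t-X_{t+\tau}K}_2^2 .
\end{align}
Put $\bar M=(2h)^{-1}\sum_{t\in J}M_t$ and $\hat M=m^{-1}\sum_iw(t_i)M_{t_i}$. Let $\Pi$ be the orthogonal projection $K\mapsto K-(\Id-P)K(\Id-P)$, and let $\Gamma=\bar M+(\eta^2/r)\Pi$. We claim that
\begin{align}\label{eq:leverage}
w(t)M_t\le2Z\kappa\,\Gamma\qquad(t\in J).
\end{align}
By Eq.~\eqref{eq:assumptions} we have $M_t\le4a^2\Pi$. Since $w\le Z/2$, this proves the claim for $\kappa=ra^2/\eta^2$.

For a closed sequence, $\langle K,M_tK\rangle=\norm{[K',X_t]}_2^2$ with $K'=U^{-\tau}K$. Let $P_1,\dots,P_q$ project onto the populated eigenspaces of $U$, with eigenvalues $z_1,\dots,z_q$. For eigenvectors $x,y$ of $U$ with eigenvalues $z_x,z_y$,
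\begin{align}
\langle x|[K',X_t]|y\rangle=\sum_{l=1}^q(z_l\bar z_y)^t\langle x|K'P_lX_0|y\rangle-\sum_{l=1}^q(z_x\bar z_l)^t\langle x|X_0P_lK'|y\rangle .
\end{align}
Although $X_t$ may contain of order $q^2$ frequencies, each entry of the commutator contains at most $2q$. Apply Lemma~\ref{lem:BE} to each entry in an eigenbasis and sum. This gives $M_t\le(2q/b(t))\,2h\bar M$, which is the claim for $\kappa=q$.

The independent positive operators $w(t_i)M_{t_i}+(\eta^2/r)\Pi$ have mean $\Gamma$ and are at most $(2Z\kappa+1)\Gamma$. Conjugate by $\Gamma^{-1/2}$ on its support and apply the matrix Chernoff bound~\cite{Tropp}. Their average is at least $\Gamma/2$, except with probability
\begin{align}
d^2\exp\Big(-\frac m{8(2Z\kappa+1)}\Big)\le\eta^2 .
\end{align}
When it is, $\bar M\le2\hat M+(\eta^2/r)\Pi$. Evaluate this on each Kraus operator of $\Phi$ and sum, using
\begin{align}
\sum_\alpha\norm{\Pi K_\alpha}_2^2\le\sum_\alpha\big(\norm{K_\alpha P}_2^2+\norm{PK_\alpha}_2^2\big)=2r .
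\end{align}
This gives the stated inequality.
\end{proof}

\begin{lemma}[Mean error]\label{lem:mean}
Suppose that for each $\tau$ some unital channel $\Psi_\tau$ has $R_\tau(\Psi_\tau)\le\eta^2$. Then Algorithm 2 uses $O(m\log h+h/B)$ snapshots and achieves
\begin{align}
\E\,\frac1h\sum_{t=0}^{h-1}\norm{X_t^\sharp-X_t}_2^2=O(\eta^2\log^2h).
\end{align}
The hypothesis holds for closed sequences, where conjugation by $U^\tau$ has $R_\tau=0$.
\end{lemma}

\begin{proof}
Fix $\tau$ and put
\begin{align}
\nu^2=\frac1m\sum_iw(t_i)\big(\norm{\hat X_{t_i}-X_{t_i}}_2+\norm{\hat X_{t_i+\tau}-X_{t_i+\tau}}_2\big)^2 .
\end{align}
Then $\E\nu^2\le4\eta^2$. By the semi-norm property and Eq.~\eqref{eq:Ebounds}, $\tilde R_\tau^{1/2}$ and $\hat R_\tau^{1/2}$ differ by at most $\nu$ on every unital channel. The choice of $\Phi_\tau$ therefore gives
\begin{align}
\hat R_\tau(\Phi_\tau)^{1/2}\le\hat R_\tau(\Psi_\tau)^{1/2}+\eta+2\nu .
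\end{align}
We have $\E\hat R_\tau(\Psi_\tau)=R_\tau(\Psi_\tau)\le\eta^2$, and always $R_\tau\le4$. Lemma~\ref{lem:gen} now yields $\E R_\tau(\Phi_\tau)=O(\eta^2)$.

In step 3, let $s_\tau$ be the time reached just before $\Phi_\tau$ is applied. The channels are contractions, so errors only add:
\begin{align}
\norm{X_t^\sharp-X_t}_2\le\norm{\hat X_{t-v}-X_{t-v}}_2+\sum_{\tau\text{ used}}\norm{\Phi_\tau(X_{s_\tau})-X_{s_\tau+\tau}}_2 .
\end{align}
Let $t$ be uniform in $\{0,\dots,h-1\}$. Then $v$ is independent of $t$, and $t-s_\tau$ depends only on $v$. So $s_\tau$ takes each value in $J$ with probability at most $1/h$, independently of the channels. By Eq.~\eqref{eq:Ebounds}, each term of the sum has second moment at most $2\E R_\tau(\Phi_\tau)$. Minkowski's inequality finishes the proof.
\end{proof}

To count copies, we use three facts about tomography at a fixed time. An estimate with $\E\norm{\hat\rho-\rho}_2^2\le C/N$ can be obtained from $N$ copies with $C=O(d)$ by a collective measurement, and with $C=O(d^2)$ by single-copy measurements~\cite{OW}. For pure states, single-copy measurements achieve $C=O(d\log d)$~\cite{GKKT}.

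\begin{theorem}[Efficient uniform tomography]\label{thm:efficient}
For trajectories of span at most $r$ with at most $q$ levels, each of the following suffices for $(\epsilon,\delta)$ uniform tomography.
\begin{enumerate}
\item[(a)] Full state tomography, to accuracy $1/\mathrm{poly}(L/\epsilon)$, at $\tO(\min\{q,r\lambda/\epsilon^2\})$ times. Here $\lambda$ is a known upper bound on $\norm\rho_\infty$.
\item[(b)] For a pure initial state, $\tO(rd/\epsilon^2)$ copies, measured one at a time.
\item[(c)] For any initial state, $\tO(rd/\epsilon^4)$ copies, where only copies of the same time are measured together. Alternatively, $\tO(rd^2/\epsilon^4)$ copies measured one at a time.
\end{enumerate}
The times are non-adaptive. The classical processing and each evaluation of $\hat\rho(t)$ take $\mathrm{poly}(d,1/\epsilon,L)$ arithmetic operations.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reduction}, it suffices to achieve mean error $\epsilon/24$ in trace norm. Take $\eta=c\epsilon/L^2$ for a small absolute constant $c$.

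(a) Run Algorithm 2 on $X_t=\sqrt{\rho_t}$, with $a^2=\lambda$. Snapshots come from full tomography, since $\norm{\sqrt{\sigma}-\sqrt\rho}_2^2\le\norm{\sigma-\rho}_1$ for states. Project $X_t^\sharp$ onto the unit ball of $\norm\cdot_2$, which does not increase its error, and output the square. For $X,Y$ in this ball, $\norm{Y^2-X^2}_1\le2\norm{Y-X}_2$. Now apply Lemma~\ref{lem:mean}.

(b) Here $\sqrt{\rho_t}=\rho_t$. Each of the $\tO(r)$ snapshots in (a) costs $\tO(d/\epsilon^2)$ copies.

(c) We split the spectrum of $\rho$ into bands. Large eigenvalues need many cheap snapshots, and small eigenvalues need few expensive ones. For $0\le j\le\lceil\frac12\log_2r\rceil$, put $a_j=2^j/\sqrt r$ and
\begin{align}\label{eq:bands}
g_j(x)=\min\Big\{a_j,\ \max\big\{0,\sqrt{x+1/r}-a_j\big\}\Big\}\qquad(x\ge0),
\end{align}
with $g_j(x)=0$ for $x<0$. For $x\ge0$ we have $0\le g_j(x)\le\min\{a_j,\sqrt x\}$. So the closed sequence $g_j(\rho_t)$ satisfies Eq.~\eqref{eq:assumptions} with $a=a_j$, and Algorithm 2 needs $\tO(ra_j^2/\eta^2)$ snapshots of it.

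The function $g_j$ has Lipschitz constant at most $1/(2a_j)$. Expanding in the two eigenbases shows that $\norm{g_j(\hat\rho)-g_j(\rho)}_2\le\norm{\hat\rho-\rho}_2/(2a_j)$ for Hermitian $\hat\rho$. A snapshot thus costs $O(C/(a_j^2\eta^2))$ copies. The factors $a_j$ cancel, and all bands together cost $\tO(rC/\epsilon^4)$ copies.

The bands add up to
\begin{align}
X_t=\sqrt{\rho_t+\Id/r}-\Id/\sqrt r,\qquad\text{so that}\qquad\rho_t=X_t^2+2X_t/\sqrt r .
\end{align}
Add the estimates of the bands. Let $Y_t$ be the Hermitian matrix of rank at most $r$ with $\norm{Y_t}_2\le1$ that is nearest to this sum in $\norm\cdot_2$. It is found by truncating the spectrum and rescaling. As $X_t$ obeys the same constraints, this at most doubles the error, which is $O(\eta L^2)$ in root mean square. Output $Y_t^2+2Y_t/\sqrt r$. Since $Y_t-X_t$ has rank at most $2r$, the trace-norm error is at most $(2+2\sqrt2)\norm{Y_t-X_t}_2$.

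In all cases the description consists of polynomially many matrices and channels, and an evaluation composes $O(\log D)$ channels for each band and candidate.
\end{proof}

With single-copy measurements, one arbitrary state already requires $\Omega(d^3/\epsilon^2)$ copies~\cite{CHLLS}. So also in this model, a trajectory has the same dependence on the dimension as a single state, up to logarithms.

\section{Lower bounds}\label{sec:lower}

Taking $H=0$ shows that $\Omega(rd/\epsilon^2)$ copies are necessary for mixed states~\cite{SSW}. We now show that pure states are essentially as hard, that some dependence on $WT$ is unavoidable, and that the number of times in Theorem~\ref{thm:efficient}(a) is optimal at constant accuracy, up to logarithms. The protocols may choose their times adaptively and keep a quantum memory. The argument for part (b) is in the spirit of Ref.~\cite{PBO}.

\begin{theorem}[Lower bounds]\label{thm:lower}
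Let $\delta\le1/10$.
\begin{enumerate}
\item[(a)] Let $2\le r\le d$, $WT\ge32\pi r$ and $\epsilon\le1/6$. Uniform tomography of pure trajectories of span at most $r$ needs
\begin{align}
N=\Omega\Big(\frac{r\,(d+\log(WT/r))}{\epsilon^2\log(d/\epsilon)}\Big)
\end{align}
copies.
\item[(b)] Let $q\ge4$ divide $d$, and let $WT\ge2\pi q$ and $\epsilon\le1/4$. Uniform tomography of trajectories with $q$ levels and $\norm\rho_\infty=q/d$ needs more than $q/4$ distinct times, however many copies are used.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $k=r-1$, $p=16\epsilon^2\le1/2$ and $A=\lfloor WT/(2\pi k)\rfloor\ge16$. An instance consists of a word $x\in\{1,\dots,A\}^k$ and a matrix $Y$ with orthonormal columns $y_1,\dots,y_k$ orthogonal to $\ket0$. Set $E_l=2\pi((l-1)A+x_l)/T$ and $H=\sum_lE_l\proj{y_l}$. The trajectory is
\begin{align}
\ket{\psi(t)}=\sqrt{1-p}\,\ket0+\sqrt p\,\ket{\phi(t)},\qquad
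\ket{\phi(t)}=\frac1{\sqrt k}\sum_{l=1}^ke^{-iE_lt}\ket{y_l}.
\end{align}

A greedy choice gives at least $A^{k/2}2^{-k}\ge A^{k/4}$ words at pairwise Hamming distance at least $k/2$. For fixed $Y_0$ and Haar-random $Y$, the function $\operatorname{Re}\Tr[Y_0^\dagger Y]$ has mean zero and Lipschitz constant $\sqrt k$. By concentration on the unitary group~\cite{Meckes}, it exceeds $k/2$ with probability $e^{-\Omega(kd)}$. Extend $\{\pm Y_0,\pm iY_0\}$ to a maximal set with $\norm{Y-Y'}_2^2\ge k$ for distinct members. This set has $e^{\Omega(kd)}$ elements. Let $\Theta$ be the product of the two sets.

The frequencies are orthogonal on $[0,T]$, so distinct instances satisfy $T^{-1}\int_0^T\norm{\phi(t)-\phi'(t)}^2\,\mathrm dt\ge1$. Hence at some time
\begin{align}
\norm{\rho(t)-\rho'(t)}_1\ge\norm{(\rho(t)-\rho'(t))\ket0}\ge\sqrt{p(1-p)}>2\epsilon .
\end{align}
A successful protocol therefore identifies the instance. By Fano's inequality, its output has mutual information $\Omega(\log|\Theta|)$ with a uniformly random instance.

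Let $\sigma=(1-p)\proj0+p(\Id-\proj0)/(d-1)$. For all instances and times, $S(\rho(t)\Vert\sigma)\le p\log(ed/p)$. Compare the memory of the protocol with what it would be if every request were answered by $\sigma$. The requested time is classical, so each copy increases the relative entropy between the two by at most $p\log(ed/p)$. Processing cannot increase it. The mutual information is thus at most $Np\log(ed/p)$, which proves (a).

(b) Write $d=qk$ and $\ket{\psi(t)}=q^{-1/2}\sum_{l=0}^{q-1}e^{-2\pi ilt/T}\ket l$. Let
\begin{align}
\rho(t)=V\big(\proj{\psi(t)}\otimes\Id_k/k\big)V^\dagger
\end{align}
with $V$ Haar-random. When a time $t_i$ is requested, reveal the restriction of $V$ to $\ket{\psi(t_i)}\otimes\mathbb C^k$. Suppose at most $q/4$ times are requested, and let $P$ project onto the span of the vectors $\ket{\psi(t_i)}$. Conditioned on what has been revealed, $V$ is still Haar-random on the kernel of $P\otimes\Id_k$.

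The time average of $\proj{\psi(t)}$ is $\Id/q$, so some $t$ has $p=\norm{P\psi(t)}^2\le1/4$. Let $\sigma,\sigma'$ be independent draws of $\rho(t)$ from its conditional distribution. Averaging over the unrevealed part of $V$ gives
\begin{align}
k\,\E\Tr[\sigma\sigma']=p^2+\frac{(1-p)^2}{q-\operatorname{rank}P}\le\frac1{16}+\frac13<\frac12 .
\end{align}
If the protocol succeeds with probability $9/10$, Jensen's inequality shows that both draws are within $1/4$ of its output with probability at least $0.81$. Since $k\sigma$ is a projector, this event implies $1-k\Tr[\sigma\sigma']\le\norm{\sigma-\sigma'}_1/2\le1/4$. So $k\,\E\Tr[\sigma\sigma']>0.6$, a contradiction.
\end{proof}

\section{Applications}\label{sec:applications}

We revisit the two physical settings of Ref.~\cite{SEM}, and then add noise.

\subsection*{Spin ensembles at high temperature}

In nuclear magnetic resonance, $n$ spins start in a product state of small polarization $\beta$ and are then rotated by pulses. The resulting state has $\norm\rho_\infty=2^{-n}(1+\beta)^n$. By Theorem~\ref{thm:efficient}(a), full tomography at
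\begin{align}
e^{\beta n}\epsilon^{-2}\,\mathrm{poly}\Big(n,\log\frac{1+WT}{\epsilon\delta}\Big)
\end{align}
times determines its whole evolution under any Hamiltonian. For $\beta n=O(\log n)$ this is polynomial in $n$, even when $T$ is exponentially large and of order $4^n$ frequencies are present. The number of copies at each time remains exponential in $n$, as in any full tomography.

\subsection*{Free fermions}

The reduction only needs a group that contains the evolution. For structured dynamics this leads to polynomial cost. Consider $n$ fermionic modes with Majorana operators $\gamma_1,\dots,\gamma_{2n}$, normalized so that $\gamma_j^2=\Id$. In Ref.~\cite{SE​M}, the number of times and copies for this system grows linearly in $T$.

\begin{corollary}[Fermionic correlators]
Fix $\ell$. Let $H$ be an unknown quadratic Hamiltonian and $\rho$ an arbitrary state. All Majorana correlators of degree at most $2\ell$ can be estimated to error $\epsilon$ at all times in $[0,T]$, with probability $1-\delta$, from $\tO(n^\ell)$ times. The number of copies and the computation are $\mathrm{poly}(n,1/\epsilon,L)$. Here $d$ is replaced by $n$ in the definition of $L$.
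\end{corollary}

\begin{proof}
Let $\gamma_A$ run over the $d'=O(n^\ell)$ ordered monomials of degree at most $\ell$, and define
\begin{align}
X(\rho)_{A,A'}=\Tr[\gamma_A\rho\gamma_{A'}^\dagger]/d' .
\end{align}
This matrix is Hermitian, has $\norm{X(\rho)}_2\le1$, and contains all the required correlators up to known factors of modulus $1/d'$. Let $G$ be the compact group generated by quadratic Hamiltonians. Each $V\in G$ acts on the monomials by an orthogonal matrix $O_V$, so that $X(V\rho V^\dagger)=O_VX(\rho)O_V^{\mathsf T}$.

It follows that $\norm{X(\cdot)}_2$ is a $G$-invariant semi-norm and that $X(\rho_t)$ is closed with at most $d'$ levels. Measuring the entries separately gives a snapshot from $O(d'^2/\eta^2)$ copies. Run Algorithm 2 with $\eta=c\epsilon/(d'L)$, and project its output orthogonally onto the range of the linear map $X$. Theorem~\ref{thm:reduction} then applies. All classical operations involve only matrices of size polynomial in $d'$.
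\end{proof}

\subsection*{Evolution with unital noise}

Let $\rho(t)=e^{t\mathcal L}(\rho)$ for an unknown Lindbladian with $\mathcal L(\Id)=0$ and $\norm{\mathcal L}_{1\to1}\le2W$. This covers any Hamiltonian together with dephasing, depolarizing or Pauli noise. Such a generator has of order $d^4$ parameters, so counting parameters no longer gives a bound of order $d^2$. However, the entropy can grow by at most $\log d$, which forces the evolution to be nearly reversible most of the time.

\begin{theorem}[Unital Markovian evolution]
Using $\tO(d^2/\epsilon^4)$ copies and polynomial classical processing, one obtains an estimate with
\begin{align}
\E\,\frac1T\int_0^T\norm{\hat\rho(t)-\rho(t)}_1^2\,\mathrm dt\le\epsilon^2 .
\end{align}
\end{theorem}

\begin{proof}
Let $\Psi$ be a unital channel. Let the states $\sigma$ and $\Psi(\sigma)$ have eigenvalues $\lambda_i,\mu_l$ and eigenvectors $x_i,y_l$. The matrix $Q_{il}=\langle y_l|\Psi(\proj{x_i})|y_l\rangle$ is doubly stochastic, and $\sum_iQ_{il}\lambda_i=\mu_l$. Each function in Eq.~\eqref{eq:bands} is $1$-Lipschitz as a function of $\sqrt x$. Hence
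\begin{align}
\calE_\Psi\big(g_j(\sigma),g_j(\Psi(\sigma))\big)^2
&=\sum_{i,l}Q_{il}\big(g_j(\lambda_i)-g_j(\mu_l)\big)^2
\le\sum_{i,l}Q_{il}\big(\sqrt{\lambda_i}-\sqrt{\mu_l}\big)^2\nonumber\\
&\le\sum_{i,l}Q_{il}\lambda_i\log\frac{\lambda_i}{\mu_l}
=S(\Psi(\sigma))-S(\sigma),
\end{align}
where $S(\cdot)$ is the von Neumann entropy. The last inequality bounds the squared Hellinger distance between the distributions $(Q_{il}\lambda_i)$ and $(Q_{il}\mu_l)$ by their relative entropy.

Take $\Psi_\tau=e^{\tau\Delta\mathcal L}$ and $\sigma=\rho_t$, and sum over $t\in J$. The entropies telescope, so every band has $R_\tau(\Psi_\tau)\le\tau\log d/(2h)$. Let $B$ be the largest power of two that is at most $\max\{1,h\eta^2/\log d\}$. Then the hypothesis of Lemma~\ref{lem:mean} holds, and $h/B=O(\eta^{-2}\log d)$. Since $ra_j^2\ge1$, the snapshot count in the proof of Theorem~\ref{thm:efficient}(c) is unchanged. With $r=d$, that proof gives mean error $c'\epsilon$ from $\tO(d^2/\epsilon^4)$ copies, for any constant $c'>0$.

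Run this protocol once for each block of Algorithm 1, with its origin of time at the start of the block. The mean-square error on each block is at most $2(c'\epsilon)^2$. Each grid point stands for an interval of length $O(\Delta)$, and rounding adds at most $\epsilon/2$ to the error. A small enough $c'$ gives the claim.
\end{proof}

\section{Future directions}

\subsection*{Sharper bounds}
We have not optimized the powers of $L$. In Theorem~\ref{thm:lower}(a), the logarithm of $WT$ is added to $d$, whereas in Theorem~\ref{thm:main} it multiplies. If the lower bound is tight, then even times exponential in $d$ come at no extra cost. It is also open whether a polynomial-time algorithm attains the rate $\epsilon^{-2}$ for all mixed states.

\subsection*{Tomographic tasks}
The reduction needs exactly unitary evolution and an invariant semi-norm. It does not give a uniform guarantee for noisy systems, or for the local observables of an interacting system at polynomial cost. We also do not know whether $\tO(d^2)$ copies suffice, at constant accuracy, for non-unital Markovian evolution.

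\section{Conclusions}

Up to logarithmic factors, learning an arbitrary closed-system trajectory at every instant takes as many copies as learning one state on the subspace that it explores. The number of frequencies, which governs recovery by compressed sensing, does not enter. What replaces sparsity is the fact that any two instants of a trajectory are related by a unitary. This fact lets few snapshots determine the rest, and it lets a guarantee for a typical time be turned into one for all times.

\end{document}
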